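# Benign on Noisy Inputs, Catastrophic on Clean Inputs: ReLU Networks that Interpolate Corrupted Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the covariates is often credited with making interpolation harmless, because it acts as an implicit ridge penalty. We ask what happens when this noise is absent at test time. We study the minimum norm interpolator for a wide two-layer ReLU network with a random first layer. The covariates are Gaussian with eigenvalues $i^{-\gamma}$, $\gamma>1$, in dimension $d\asymp n^\alpha$, where $1/\alpha$ is not an integer. The total variance of the covariate noise may be constant, or may vanish at any rate slower than $(\log n)^{1-\gamma}$. On noisy test inputs, overfitting is benign: for every target network of bounded norm, the risk decays faster than any power of $1/\log n$. On clean test inputs, the same fitted network has risk $n^{1-o(1)}$. This occurs for an explicit target of bounded norm, and for arbitrarily small random perturbations of any such target. The exponent is the largest possible. Smoothing the activation at test time restores consistency without retraining.

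## 1 Introduction

Overparameterized models can fit noisy labels exactly and still predict well. In linear regression, this *benign overfitting* relies on many directions of small variance, which absorb the label noise [3]. Small independent errors in the covariates supply such directions. This agrees with the classical view of input noise as a Tikhonov penalty [4], and the idea has been developed for noisy random features in [11].

Li, Zhou and Gretton [12] propose this mechanism for two-layer ReLU networks. Their covariates have a power-law spectrum, the dimension grows polynomially with the sample size, and each training coordinate receives a small independent error. Their model has an asymmetry: the training covariates are corrupted, but the risk is evaluated at an uncorrupted point.

One would expect this asymmetry to be harmless. The noise in each coordinate vanishes, the clean covariate can be recovered from the corrupted one with polynomially small error, and a clean test input can only be more informative. We therefore ask: *can removing the noise from the test input destroy an interpolator that overfits benignly?*

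We show that it can, even when the norm of the entire noise vector tends to zero. Our contributions are as follows.

- Theorem 1 proves benign overfitting on noisy test inputs. The variance is polynomially small, and the bias is at most $\exp(-(\log n)^c)$ for every target of bounded norm.
- Theorem 2 proves that the risk of the same network on clean test inputs is $n^{1-o(1)}$. It applies to an explicit target, to random perturbations of any target of bounded norm, and to a teacher network with Gaussian output weights.
- Corollary 1 shows that the fitted weights are consistent on clean inputs once the ReLU is replaced by its Gaussian smoothing. Section 3.3 also explains which bounds of [12] need to be revised.

To our knowledge, this is the first result in which an interpolator is consistent on its training distribution, while removing a vanishing random perturbation makes its risk diverge polynomially.

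### 1.1 Additional Related Work

The closest theory of noise injection is due to Dhifallah and Lu [6]. For isotropic inputs in the proportional regime, and under a Gaussian equivalence conjecture, they show that repeated injection produces a smoothed activation and a weighted ridge penalty. General augmentation schemes are studied in [17]. El Karoui [8] showed earlier that high-dimensional noise effectively changes the kernel applied to the signal. A preference for the training noise level has been observed in recurrent networks [7].

Random features, interpolators and kernel ridge regression under covariate shift are analyzed in [21, 15, 14]. Amortila, Cao and Krishnamurthy [1] show that a density ratio can amplify the misspecification error of empirical risk minimization. A related amplification occurs here, although the clean target is realizable and the shift consists only of removing noise. Interpolation can also damage adversarial risk [18]. Our test points are ordinary random draws.

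Our proofs use the decomposition of a kernel matrix into a low-rank part and a nearly diagonal part, familiar from [9, 16]; see also [13]. Those works concern essentially isotropic data. For power-law Gaussian data, sharp risk asymptotics are known for polynomial kernels of fixed degree [19]. The effect studied here comes from degrees that grow with $n$.

## 2 Background

### 2.1 Shallow ReLU Network and the Interpolator

Let $\sigma(t)=\max(t,0)$, and let $w_1,\dots,w_s$ be independent $\mathcal N(0,I_d)$ vectors. A network is a function $x\mapsto\mathbf z_x^T\beta$, where
$$\mathbf z_x=s^{-1/2}\big(\sigma(w_1^Tx),\dots,\sigma(w_s^Tx)\big)^T .$$
The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., but the learner observes $u_i=x_i+\xi_i$ in place of $x_i$. Let $\mathbf Z$ and $\mathbf Z_\xi$ have rows $\mathbf z_{x_i}^T$ and $\mathbf z_{u_i}^T$, and let $Y=(y_i)_{i\le n}$. The minimum norm least squares (MNLS) estimator is
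$$\tilde\beta=\mathbf Z_\xi^\dagger Y,\qquad \tilde f(x)=\mathbf z_x^T\tilde\beta .$$

### 2.2 Two Risks and Their Bias-Variance Decompositions

Write $y=f_*(x)+\epsilon$ with $f_*(x)=\mathbf z_x^T\beta_*$. For a fresh pair $(x,\xi)$, the *clean risk* and the *noisy risk* are
$$R=\mathbb E_{\boldsymbol\epsilon,x}\big(\tilde f(x)-f_*(x)\big)^2,\qquad R^\xi=\mathbb E_{\boldsymbol\epsilon,x,\xi}\big(\tilde f(x+\xi)-f_*(x)\big)^2 ,$$
where $\boldsymbol\epsilon$ is the training label noise. The first is the excess learning risk of [12].

Put $\bar\beta=\mathbb E_{\boldsymbol\epsilon}\tilde\beta=\mathbf Z_\xi^\dagger\mathbf Z\beta_*$ and $\sigma_0^2=\operatorname{Var}(\epsilon)$. Then $R=\mathbf B_R+\mathbf V_R$, where
$$\mathbf B_R=\mathbb E_x\big(\mathbf z_x^T\bar\beta-f_*(x)\big)^2,\qquad \mathbf V_R=\sigma_0^2\,\mathbb E_x\|\mathbf z_x^T\mathbf Z_\xi^\dagger\|^2 .$$
Replacing $\mathbf z_x$ by $\mathbf z_{x+\xi}$ in these two formulas, and averaging also over $\xi$, gives $R^\xi=\mathbf B^\xi_R+\mathbf V^\xi_R$.

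## 3 Main Results

All limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

**Assumption 1.** The label noise is independent of everything else, with mean zero and fixed variance $\sigma_0^2$. The weights $(w_1,\dots,w_s,\beta_*)$ are independent of the covariates and their corruptions.

The clean model is thus well specified. The vector $\beta_*$ may depend on the first layer.

**Assumption 2.** $d\asymp n^\alpha$, where $\alpha>0$ and $1/\alpha$ is not an integer. The width satisfies $s\ge n^\kappa$ for some fixed $\kappa>1$.

The excluded values of $\alpha$ are the usual locations of multiple descent peaks [13]. We allow $d>n$, and impose no upper bound on $s$.

**Assumption 3.** $x\sim\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, $\lambda_i=i^{-\gamma}$ and $\gamma>1$.

**Assumption 4.** $\xi\sim\mathcal N(0,\sigma_\xi^2I_d)$ is independent of $x$. Its total variance $\tau^2=d\sigma_\xi^2$ satisfies
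$$\tau^2=O(1),\qquad \tau^2(\log n)^{\gamma-1}\to\infty .$$

This includes $\sigma_\xi^2=1/d$, the case worked out in Remark 1 of [12], and it allows $\tau\to0$. The second condition says that the noise outweighs the variance of $x$ beyond its first $\log n$ coordinates. Little information is lost: keeping the first $d^{1/\gamma}$ coordinates of $x+\xi$ recovers $x$ with mean squared error $O(d^{1/\gamma-1})$.

### 3.1 Noisy Test Inputs

Our first result (proof in Appendix B) confirms that overfitting is benign on the training distribution.

**Theorem 1.** *Under Assumptions 1–4, suppose that $\|\beta_*\|$ is bounded in probability. There is a constant $c>0$ such that, with high probability, $\tilde f$ interpolates the corrupted sample and*
$$\mathbf V_R^\xi\le\sigma_0^2n^{-c},\qquad \mathbf B_R^\xi\le\exp\!\big(-c(\log n)^{1/(2\gamma+3)}\big).$$

**Remark 1.** The prediction at $x+\xi$ is compared with the clean value $f_*(x)$. Thus the network learns to ignore the corruption, even when $\|\xi\|$ and $\|x\|$ have the same order.

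### 3.2 Clean Test Inputs

For $w\in\mathbb R^d$ with coordinates $w^{(i)}$, define
$$b(w)=\sum_{j=1}^d2^{-j}w^{(1)}\cdots w^{(j)},\qquad \beta^\circ=s^{-1/2}\big(b(w_1),\dots,b(w_s)\big)^T .$$
We have $\mathbb Eb^2\le1/3$ and $\mathbb Eb^4=O(1)$, so $\|\beta^\circ\|\le1$ with high probability. We consider three kinds of target.

- **T.1** An explicit network: $\beta_*=\beta^\circ$.
- **T.2** A perturbed network: $\beta_*=\beta_0+\vartheta\beta^\circ$. Here $\|\beta_0\|\le1$ is arbitrary, and $\vartheta$ is an independent scalar with any fixed bounded density.
- **T.3** A random teacher: $\beta_*\sim\mathcal N(0,I_s)$, independently of the first layer.

Each target has bounded mean square in probability, and Theorem 1 applies to T.1 and T.2. Our main result is the following (proof in Appendix C).

**Theorem 2.** *Under Assumptions 1–4, let the target be T.1, T.2 or T.3. There is a constant $C$ such that, for every fixed $\eta>0$, with high probability*
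$$n^{1-\eta}\le\mathbf B_R\le n(\log n)^C,\qquad \mathbf V_R\le\sigma_0^2(\log n)^C,$$
*and*
$$\mathbb P_x\big(|\tilde f(x)-f_*(x)|\ge n^{1/2-\eta}\big)\ge n^{-\eta}. \tag{1}$$
*In particular, $\log R/\log n\to1$ in probability.*

**Remark 2.** The upper bound holds for every target of bounded mean square, so the exponent cannot be larger. The divergence persists when $\sigma_0=0$. By (1), it is visible on a clean test set whose size is any fixed positive power of $n$.

**Remark 3.** The proof exhibits one large coefficient of the fitted function. For a suitable even $k=o(\log n)$,
$$\big|\mathbb E_x[\tilde f(x)\operatorname{sign}(x^{(1)}\cdots x^{(k)})]\big|\ge n^{1/2-\eta}.$$
Informally, the reason is as follows. The infinite-width network contains the function
$$\psi(x)=\sqrt{k!}\,\|x\|^{1-k}x^{(1)}\cdots x^{(k)}, \tag{2}$$
with norm polynomial in $k$. On clean inputs its size is at least $e^{-O(k)}=n^{-o(1)}$, because $\|x\|^2$ is occasionally as small as $k^{1-\gamma}$. Noise keeps the input norm above roughly $\tau$, which reduces the size to about $(k^{1-\gamma}/\tau^2)^{k/2}$. We choose $k$ so that this is just below $n^{-1/2}$. The interpolator gives such a barely visible feature a coefficient of nearly $\sqrt n$. Removing the noise restores the feature to its original size.

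### 3.3 Consequences for the Excess Learning Risk

The failure can be repaired without changing the weights. With $G\sim\mathcal N(0,1)$, let
$$\tilde f_{\rm sm}(x)=\mathbb E_\xi\tilde f(x+\xi)=s^{-1/2}\sum_{l=1}^s\tilde\beta_l\,\mathbb E_G\,\sigma\big(w_l^Tx+\sigma_\xi\|w_l\|G\big).$$
Jensen's inequality bounds its clean risk by $R^\xi$, which gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the clean risk of $\tilde f_{\rm sm}$ is at most $\exp(-c(\log n)^{1/(2\gamma+3)})$ with high probability, for some $c>0$.*

We next compare with [12]. Theorem 3 there asserts a bias bound of order $\sqrt{\log s/n}+d^2\sigma_\xi/n$. This vanishes when $\sigma_\xi^2=1/d$, $\alpha<2/3$ and $s$ is polynomial in $n$, whereas our Theorem 2 gives $n^{1-o(1)}$. The discrepancy is explained by the identity
$$\bar\beta-\beta_*=(\mathbf Z_\xi^\dagger\mathbf Z_\xi-I)\beta_*+\mathbf Z_\xi^\dagger(\mathbf Z-\mathbf Z_\xi)\beta_* .$$
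The proof in [12] retains only the first term. That is the whole bias if the labels are generated from the corrupted covariates. When the covariates are corrupted after labelling, the second term is present and causes the divergence. (The condition $\mathbb Ey=0$ of [12] can be enforced for T.1 by projecting $\beta^\circ$ off $\mathbb E_x\mathbf z_x$. This moves it by $O_{\mathbb P}(s^{-1/2})$ and does not affect our proof.)

Our bound on $\mathbf V_R$ is uniform in the width, so it also rules out the lower bound of order $s/(nd)$ in Theorem 2 of [12]. The proof of that bound does not account for the null space of $(\mathbf Z_\xi^T\mathbf Z_\xi)^\dagger$.

## 4 Discussion

A ReLU interpolator trained on corrupted covariates comes to depend on the corruption. If the noise is kept at test time, or averaged into the activation, overfitting is benign. If it is removed, the risk can grow almost linearly in the sample size. Validation on corrupted data gives no warning of this.

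Our results have several limitations. The proofs use Gaussian covariates and a fixed first layer. They do not cover $\tau^2=O((\log n)^{1-\gamma})$, which includes $\sigma_\xi^2=d^{-\zeta}$ with $\zeta>1$, and we do not claim that Assumption 4 is necessary. The set in (1) may have probability tending to zero. Finally, our lower bound loses factors $e^{O(k)}$, with $k\asymp\log n/\log\log n$ for constant $\tau$, so it says little about moderate sample sizes.

It would be interesting to determine the clean risk at smaller noise levels and for a single-neuron target, and to learn whether training the first layer removes the effect.

## A Notation

Put $L=\log n$, $t=L^4/n$, $u=x+\xi$ and $\lambda_i^\xi=\lambda_i+\sigma_\xi^2$. Throughout, $n$ is large. The constants $c,C>0$ may change from line to line, but never depend on $\eta$.

We write $A\lesssim B$ if $A\le L^CB$, with high probability when the quantities are random. Thus $1/\tau\lesssim1$. By Markov's inequality, a nonnegative variable is $\lesssim$ its expectation or conditional expectation.

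For functions, $\|\cdot\|_p$ is the population $\mathcal L_p$ norm, and $\|F\|_n^2=n^{-1}\sum_iF(u_i)^2$. For an operator $T$ with decreasing singular values $\varsigma_j(T)$, define the normalized Ky Fan norm
$$\mathsf N(T)=n^{-1/2}\sum_{j\le n}\varsigma_j(T)\le\|T\|_{\rm HS}.$$

Let $w\sim\mathcal N(0,I_d)$, and define $\phi(x)\in\mathcal L_2(w)$ by $\phi(x)(w)=\sigma(w^Tx)$. Write $f_\theta(x)=\langle\theta,\phi(x)\rangle$. The Hermite expansion of the ReLU [5] gives
$$K(x,x'):=\langle\phi(x),\phi(x')\rangle=\sum_{j\ge0}\hat\sigma_j^2\,(\|x\|\|x'\|)^{1-j}(x^Tx')^j . \tag{3}$$
Here $\hat\sigma_1=1/2$, $\hat\sigma_j=0$ for odd $j\ge3$, $\hat\sigma_j^2\asymp(j+1)^{-5/2}$ for even $j$, and $\sum_j\hat\sigma_j^2=1/2$. We also use
$$\sigma(y)=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega . \tag{4}$$

Define $\Phi:\mathcal L_2(w)\to\mathcal L_2(u)$ by $\Phi\theta=f_\theta$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Phi\Phi^*$, and let $e_j=\mu_j^{-1/2}f_{\theta_j}$ be its orthonormal eigenfunctions, with the $\theta_j$ orthonormal. Set
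$$r=\#\{j:\mu_j>2t\},\qquad K_1(u,u')=\sum_{j\le r}\mu_je_j(u)e_j(u'),\qquad K_2=K-K_1 .$$
Both kernels are positive semidefinite. The matrices of $K,K_1,K_2$ on $u_1,\dots,u_n$ are $\mathbf K,\mathbf K_1,\mathbf K_2$, and $\mathbf K_s=\mathbf Z_\xi\mathbf Z_\xi^T$.

Appendices D and E do not depend on Appendices B and C.

## B Proof of Theorem 1

By Lemma 5(i) and (ii), $\mathbf Z_\xi$ has full row rank and $\|\mathbf Z_\xi^\dagger\|\lesssim1$. In particular, $\tilde f$ interpolates.

Define operators into $\mathcal L_2(x,\xi)$ by
$$A\theta=f_\theta(u),\quad B\theta=f_\theta(x),\quad A_s\beta=\mathbf z_u^T\beta,\quad B_s\beta=\mathbf z_x^T\beta .$$
The operator $A_sA_s^*$ is an average of $s$ independent rank-one operators with mean $AA^*$, whose Hilbert–Schmidt norms have bounded second moment. The same holds for $B_sB_s^*$. Hence
$$\|A_sA_s^*-AA^*\|_{\rm HS}+\|B_sB_s^*-BB^*\|_{\rm HS}\lesssim s^{-1/2}. \tag{5}$$
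Lemma 5(iii) gives, simultaneously for all $\beta$,
$$\|A_s\beta\|_2^2\le\tfrac2n\|\mathbf Z_\xi\beta\|^2+t\|\beta\|^2 . \tag{6}$$

*Variance.* By (6), $\|A_s\mathbf Z_\xi^\dagger\|\lesssim n^{-1/2}$. This operator has rank at most $n$, so its singular values sum to at most $\|\mathbf Z_\xi^\dagger\|\sqrt n\,\mathsf N(A_s)$. Therefore
$$\mathbf V_R^\xi=\sigma_0^2\|A_s\mathbf Z_\xi^\dagger\|_{\rm HS}^2\lesssim\sigma_0^2\,\mathsf N(A_s).$$
The Hoffman–Wielandt inequality and (5) give
$$\sum_j|\varsigma_j(A_s)-\sqrt{\mu_j}|^4\le\sum_j(\varsigma_j(A_s)^2-\mu_j)^2\lesssim1/s .$$
By Hölder's inequality and Lemma 4, $\mathsf N(A_s)\lesssim\mathsf N(\Phi)+(n/s)^{1/4}\le n^{-c}$.

*Bias.* By scaling, assume $\|\beta_*\|\le1$. Lemma 1 below implies
$$\|B^*F\|\le M\|A^*F\|+e^{-c\ell}\|F\|_2\qquad\text{for all }F\in\mathcal L_2(x,\xi).$$
Since $M=n^{o(1)}$, (5) yields $\|B_s^*F\|\le M\|A_s^*F\|+2e^{-c\ell}\|F\|_2$. The right side is the support function of the closed convex set
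$$\{A_s\beta'+e:\ \|\beta'\|\le M,\ \|e\|_2\le2e^{-c\ell}\}.$$
This set therefore contains $B_s\beta_*$. Write $B_s\beta_*=A_s\beta'+e$, with $\beta'$ and $e$ chosen independently of the sample.

The vector $\mathbf e=(e(x_i,\xi_i))_i$ satisfies $\|\mathbf e\|^2\lesssim ne^{-2c\ell}$. Since $\bar\beta=\mathbf Z_\xi^\dagger(\mathbf Z_\xi\beta'+\mathbf e)$, we have $\mathbf Z_\xi(\bar\beta-\beta')=\mathbf e$ and $\|\bar\beta-\beta'\|\lesssim M+\|\mathbf e\|$. By (6),
$$\mathbf B_R^\xi=\|A_s(\bar\beta-\beta')-e\|_2^2\lesssim e^{-2c\ell}+M^2/n .$$
Decreasing $c$ absorbs the logarithmic factors. ∎

**Lemma 1.** *Let $\ell=\lfloor L^{1/(2\gamma+3)}\rfloor$. There is $M=n^{o(1)}$ such that, for every $\|\theta\|\le1$, some $\theta'$ with $\|\theta'\|\le M$ satisfies $\|f_\theta(x)-f_{\theta'}(u)\|_2\le e^{-c\ell}$.*

*Proof.* The Hermite expansion identifies $\mathcal L_2(w)$ isometrically with sequences of symmetric tensors $(\Theta_j)$ under the Frobenius norm. In these coordinates,
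$$f_\theta=\sum_jf_j,\qquad f_j(x)=\hat\sigma_j\|x\|^{1-j}\langle\Theta_j,x^{\otimes j}\rangle . \tag{7}$$

*Truncating the coordinates.* Put $m=\lceil e^\ell\rceil=n^{o(1)}$, and let $\bar u$ be $u$ with all coordinates beyond the first $m$ set to zero. Since $f_\theta$ is 1-Lipschitz,
$$\|f_\theta(x)-f_\theta(\bar u)\|_2^2\le m\sigma_\xi^2+\sum_{i>m}\lambda_i\le Ce^{-c\ell}.$$

*Truncating the degree.* Put $\varrho=\|\bar u\|^2/\|u\|^2$ and $\varrho_0=\lambda_{\ell+1}/2$. Any fixed line through the origin is orthogonal to an $\ell$-dimensional subspace of the first $\ell+1$ coordinates. The squared distance of $\bar u$ from that line therefore stochastically dominates $\lambda_{\ell+1}\chi^2_\ell$. Also, $\mathbb P(\|u\|^2>\ell)\le Ce^{-c\ell}$. Thus, for an independent copy $\bar u'$, outside an event of probability $Ce^{-c\ell}$,
$$\varrho\ge\varrho_0,\qquad \cos^2\angle(\bar u,\bar u')\le1-\varrho_0 . \tag{8}$$
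Let $j_0=\lceil\ell/\varrho_0\rceil$, and let $K_>$ be the part of (3) with $j>j_0$. Bounding the norm of its integral operator by the Hilbert–Schmidt norm, and using (8),
$$\mathbb E\Big(\sum_{j>j_0}f_j(\bar u)\Big)^2\le\big(\mathbb EK_>(\bar u,\bar u')^2\big)^{1/2}\le Ce^{-c\ell}.$$

*Correcting the norm.* For even $j\le j_0$, set $\nu=(j+1)/2$, $N=\lceil6j_0/\varrho_0\rceil$ and
$$S_j(\varrho)=\sum_{i=0}^N\binom{\nu+i-1}{i}(1-\varrho)^i .$$
Then $\varrho^\nu S_j(\varrho)=\mathbb P(X\le N)$ for a negative binomial variable $X$ with $\mathbb E(1+\varrho/2)^X\le2^\nu$. So $1-\varrho^\nu S_j(\varrho)$ lies in $[0,1]$, and is at most $e^{-\ell}$ when $\varrho\ge\varrho_0$. Define
$$F(u)=f_1(\bar u)+\sum_{j\le j_0,\ j\text{ even}}f_j(\bar u)\,\varrho^{(j+1)/2}S_j(\varrho).$$
Since $\sum_j|f_j(\bar u)|\le\|u\|$, the preceding estimates give $\|F(u)-f_\theta(x)\|_2\le Ce^{-c\ell}$.

With $v=\bar u/\|u\|$, the $j$th term of the sum equals $\|u\|\hat\sigma_j\langle\Theta_j,v^{\otimes j}\rangle\|v\|^2S_j(\|v\|^2)$. Hence $F(u)=\|u\|\mathcal P(u/\|u\|)$ for a polynomial $\mathcal P$ in the first $m$ coordinates. Its degree is at most $D=j_0+2N+2=O(\ell^{2\gamma+1})$, and each of its monomials is linear or has even degree.

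The sum of the absolute values of the coefficients is submultiplicative, so for $\mathcal P$ it is at most $(Cm)^D$. By (7), $F=f_{\theta'}$ with
$$\|\theta'\|\le CD^{5/4}(Cm)^D=\exp(O(\ell^{2\gamma+2}))=n^{o(1)}.\qquad∎$$

## C Proof of Theorem 2

For each target, $\mathbb E\|\mathbf z_x\|^4\le C$ implies $\|f_*\|_4\lesssim1$. So $\mathbf f=(f_*(x_i))_i$ satisfies $\|\mathbf f\|\lesssim\sqrt n$. Since $\|\mathbf Z_\xi^\dagger\|\lesssim1$ and $\mathbb E_x\|\mathbf z_x\|^2\lesssim1$, we obtain $\mathbf B_R\lesssim n$ and $\mathbf V_R\lesssim\sigma_0^2$. It remains to prove the lower bounds, for which we may take $\eta$ small.

*Choice of the degree.* Put $T_j=(j^{1-\gamma}/\tau^2)^{j/2}$. Let $k$ be the smallest positive even integer with $T_k\le n^{-1/2-\eta}$. By Assumption 4, $T_j$ decays faster than every power of $n$ whenever $j/L$ tends to a positive constant. Thus $k=o(L)$. Also $k>2$, and $T_k/T_{k-2}\ge\tau^{-2}(ek)^{1-\gamma}$. Minimality of $k$ gives
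$$e^k=n^{o(1)},\qquad k^{1-\gamma}<\tau^2,\qquad T_k=n^{-1/2-\eta+o(1)}. \tag{9}$$

Let $\psi$ be as in (2), and let $\delta_0$ be as in Lemma 5. Define
$$\chi(x)=\operatorname{sign}(x^{(1)}\cdots x^{(k)}),\qquad g=\mathbb E_x[\chi(x)\phi(x)],\qquad h=f_g,$$
$$\delta(u)=\max\{K_2(u,u),\delta_0/2\},\qquad a=h/\delta .$$
Note that $\|g\|_4\le C$. Put $\mathbf a=(a(u_i))_i$, $\mathbf h=(h(u_i))_i$ and $\mathbf h_s=\mathbf Z_\xi\,\mathbb E_x[\chi(x)\mathbf z_x]$.

*Reduction to a population average.* By Lemma 3,
$$\mathbb E_x[\chi(x)\mathbf z_x^T\bar\beta]=\mathbf f^T\mathbf K_s^{-1}\mathbf h_s=\mathbf f^T\mathbf a+O(n^{1/2-2\eta}L^C). \tag{10}$$
Given the network weights, $\mathbf f^T\mathbf a$ is a sum of i.i.d. terms. Its variance is at most $n\|f_*\|_4^2\|a\|_4^2\lesssim1$, by Lemma 2(i). Its mean is $n\Lambda(\beta_*)$, where
$$\Lambda(\beta)=s^{-1/2}\sum_l\beta_lH(w_l),\qquad H(w)=\mathbb E_{x,\xi}[\sigma(w^Tx)a(u)].$$

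*The three targets.* We have $\|H\|_4\le C\|a\|_2\le n^{-1/2}$. Like $a$, the function $H$ is odd in each of the first $k$ coordinates and even in the others. Only the $k$th term of $b$ is therefore correlated with $H$. The Hermite expansion gives $\mathbb E_w[w^{(1)}\cdots w^{(k)}\sigma(w^Tx)]=\hat\sigma_k\psi(x)$. By Lemma 2(ii),
$$|\mathbb E[bH]|=2^{-k}|\hat\sigma_k|\,\mathbb E[\psi(x)a(u)]\ge n^{-1/2-\eta-o(1)}.$$
Chebyshev's inequality gives $\Lambda(\beta^\circ)=\mathbb E[bH]+O_{\mathbb P}(1/n)$.

For T.2, the bounded density of $\vartheta$ gives $|\Lambda(\beta_*)|\ge|\Lambda(\beta^\circ)|/L$ with high probability. For T.3, $\Lambda(\beta_*)$ is conditionally Gaussian with variance at least $\Lambda(\beta^\circ)^2/\|\beta^\circ\|^2$, so the same inequality holds. In all three cases, (10) yields
$$\big|\mathbb E_x[\chi(x)(\mathbf z_x^T\bar\beta-f_*(x))]\big|\ge n^{1/2-\eta-o(1)} .$$
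Thus $\mathbf B_R\ge n^{1-3\eta}$.

Finally, $\mathbf V_R\lesssim1$ implies that the label noise changes the fitted function by $\lesssim1$ in $\mathcal L_2(x)$. Hence $\mathbb E_x|\tilde f-f_*|\ge2n^{1/2-2\eta}$ and $\mathbb E_x(\tilde f-f_*)^2\lesssim n$. The Paley–Zygmund inequality gives $\mathbb P_x(|\tilde f-f_*|\ge n^{1/2-2\eta})\ge n^{-5\eta}$. Replacing $\eta$ by $\eta/5$ completes the proof. ∎

Let $\mathcal S\subset\mathcal L_2(u)$ consist of the functions that are odd in each of the first $k$ coordinates and even in the others. The orthogonal projection $Q$ onto $\mathcal S$ is a signed average over coordinate reflections.

**Lemma 2.** *(i) The functions $h$ and $a$ belong to $\mathcal S$ and are orthogonal to $e_1,\dots,e_r$. Moreover,*
$$\max\{\|Q\Phi\|,\|h\|_4,\|a\|_4\}\le n^{-1/2-\eta+o(1)} .$$
*(ii) $\mathbb E[\psi(x)a(u)]\ge n^{-1/2-\eta-o(1)}$.*

*Proof.* (i) Coordinate reflections preserve $K$ and the laws of $x$ and $u$. So $h\in\mathcal S$, the projection $Q$ commutes with $\Phi\Phi^*$, and $\delta$ is even in every coordinate. In particular, $a\in\mathcal S$.

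The projection $Q$ annihilates constant and linear functions, and
$$Q\cos(\omega w^Tu)=\pm\prod_{i\le k}\sin(\omega w^{(i)}u^{(i)})\prod_{i>k}\cos(\omega w^{(i)}u^{(i)}).$$
For $i\le k$ we have $\lambda_i^\xi\le2\lambda_i$, so the sine has fourth moment at most $36\omega^4\lambda_i^2$. The fourth moment of each cosine is at most its second moment, which is
$$\tfrac12\big(1+(1+4\omega^2\lambda_i^\xi)^{-1/2}\big)\le\exp\big(-c\min\{\omega^2\sigma_\xi^2,1\}\big).$$
Split the integral (4) at $\omega=1/\sigma_\xi$, and bound the sines by one beyond that point. Independence and Minkowski's inequality give
$$\|Q\sigma(w^Tu)\|_{\mathcal L_4(u,w)}\le C^k(k!)^{-\gamma/2}\int_0^\infty\omega^{k-2}e^{-c\tau^2\omega^2}d\omega+e^{-cd}\le C^kT_k .$$
This bounds $\|Q\Phi\|$. It also bounds $\|h\|_4$ up to a constant, because $h=\langle g,Q\phi\rangle$. Now use (9) and $1/\delta\le2/\delta_0\lesssim1$.

Finally, $\|Q\Phi\|^2<2t$. A nonzero $Qe_j$ with $j\le r$ would be an eigenfunction in $\mathcal S$ with eigenvalue above $2t$. Hence $Qe_j=0$.

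(ii) Expand (3) in monomials $x^Iu^I$. The series converges absolutely, its coefficients are nonnegative, and its absolute sum is at most $\|x\|\|u\|$. After integration against $\chi(x)$, only multi-indices that are odd exactly in the first $k$ coordinates survive. Each surviving term has the sign $\chi(u)$. Keeping just $I=(1,\dots,1,0,\dots,0)$ gives
$$\chi(u)h(u)\ge\hat\sigma_k^2\,\mathbb E|\psi(x)|\,|\psi(u)| . \tag{11}$$

Consider the event
$$\Omega=\Big\{\sqrt{\lambda_k}\le|x^{(i)}|\le2\sqrt{\lambda_k}\text{ for }i\le k,\quad\sum_{i>k}(x^{(i)})^2\le2\sum_{i>k}\lambda_i\Big\}.$$
Its probability is at least $\frac12\prod_{i\le k}c(i/k)^{\gamma/2}\ge e^{-Ck}$. On $\Omega$ we have $\|x\|^2\le Ck\lambda_k$, so $|\psi(x)|\ge e^{-Ck}$. In particular, $\mathbb E|\psi(x)|\ge e^{-Ck}$.

Condition on the absolute values of all coordinates of $x$ and $u$. The signs of the products $x^{(i)}u^{(i)}$ are then independent, with means $\tanh(|x^{(i)}u^{(i)}|/\sigma_\xi^2)$. Consequently,
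$$\mathbb E[\psi(x)a(u)]=\mathbb E\Big[\frac{|\psi(x)||h(u)|}{\delta(u)}\prod_{i\le k}\tanh\frac{|x^{(i)}u^{(i)}|}{\sigma_\xi^2}\Big].$$
The integrand is nonnegative. Restrict it to the intersection of $\Omega$ with the independent event
$$\Big\{\|\xi\|\le2\tau,\ \max_{i\le k}|\xi^{(i)}|\le\sqrt{\lambda_k}/2\Big\},$$
which has probability at least $1/2$. On this intersection, each hyperbolic tangent is at least $1/2$. By (9), also $\|u\|\le C\tau$, so $\delta(u)\le C$ and $|\psi(u)|\ge e^{-Ck}\tau T_k$. Together with (11), this bounds the expectation below by $e^{-Ck}\tau T_k$. Apply (9). ∎

**Lemma 3.** *For sufficiently small fixed $\eta>0$, with high probability $\|\mathbf K_s^{-1}\mathbf h_s-\mathbf a\|\le n^{-2\eta}$.*

*Proof.* Write $\mathbf K_2=\mathbf D+\mathbf E$, where $\mathbf D$ is its diagonal. We use $\|a\|_4\le n^{-1/2}$ and the interpolation inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$.

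*Off-diagonal part.* Let $F(u)=\mathbb E_{u'}K_2(u,u')^2=\sum_{j>r}\mu_j^2e_j(u)^2$. Then $F(u)\le t\|u\|^2$, and $\|F\|_1\le n^{-1-c}$ by Lemma 4. Interpolation gives $\|F\|_2\le n^{-1-c}$. By Lemma 2(i), the integral operator of $K_2$ maps $a$ to $Q\Phi\Phi^*Qa$. Expanding the square,
$$\mathbb E\|\mathbf E\mathbf a\|^2\le n^2\|F\|_2\|a\|_4^2+n^3\|Q\Phi\|^4\|a\|_2^2\le n^{-c}+n^{-6\eta+o(1)} .$$

*Diagonal part.* Let $J=\{i:\mathbf D_{ii}<\delta_0/2\}$. If $v$ is supported on $J$ and $\mathbf K_1v=0$, then $\mathbf K\succeq\delta_0I$ gives $v^T\mathbf Ev\ge\delta_0\|v\|^2/2$. So at least $|J|-r$ eigenvalues of $\mathbf E$ are at least $\delta_0/2$. Lemma 4 gives $\mathbb E\|\mathbf E\|_{\rm HS}^2\le n^{1-c}$, and hence $|J|\lesssim n^{1-c}$. Since $\mathbf D\mathbf a$ and $\mathbf h$ agree outside $J$,
$$\|\mathbf D\mathbf a-\mathbf h\|^2\le|J|^{1/2}\Big(\sum_ia(u_i)^4\Big)^{1/2}\lesssim n^{-c}.$$

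*Low-rank part.* Let $\Psi=(e_j(u_i))\in\mathbb R^{n\times r}$, and let $P$ project onto its column space. Applying Lemma 5(iii) to the span of $\theta_1,\dots,\theta_r$ and to its orthogonal complement gives
$$\Psi^T\Psi\succeq\tfrac n4I,\qquad\|\mathbf K_2\|\le4nt\lesssim1 .$$
The function $F_1=\sum_{j\le r}e_j^2$ satisfies $F_1(u)\le n\|u\|^2$ and $\|F_1\|_1=r$, so $\|F_1\|_2\le n^{1-c}$. Because $a$ is orthogonal to $e_1,\dots,e_r$,
$$\mathbb E\|\Psi^T\mathbf a\|^2=n\,\mathbb E[a^2F_1]\le n^{1-c}.$$
Thus $\|P\mathbf a\|\lesssim n^{-c}$.

Since $\mathbf K_1(I-P)=0$,
$$\mathbf K(I-P)\mathbf a-\mathbf h=(\mathbf D\mathbf a-\mathbf h)+\mathbf E\mathbf a-\mathbf K_2P\mathbf a .$$
The three estimates and $\|\mathbf K^{-1}\|\lesssim1$ give $\|\mathbf K^{-1}\mathbf h-\mathbf a\|\lesssim n^{-c}+n^{-3\eta+o(1)}$.

*Finite width.* Given the sample, $\mathbf h_s=s^{-1}\sum_lg(w_l)(\sigma(w_l^Tu_i))_i$ has mean $\mathbf h$, and
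$$\mathbb E_w\|\mathbf h_s-\mathbf h\|^2\le\frac Cs\sum_i\|u_i\|^2\lesssim\frac ns .$$
Lemma 5 gives $\|\mathbf K_s^{-1}\|\lesssim1$ and $\|\mathbf K_s^{-1}-\mathbf K^{-1}\|\lesssim n^{-c}$. Since $\|\mathbf h\|\lesssim1$, we get $\|\mathbf K_s^{-1}\mathbf h_s-\mathbf K^{-1}\mathbf h\|\lesssim n^{-c}$. The constants $c$ do not depend on $\eta$, so the lemma follows for $\eta<c/3$. ∎

## D Spectrum of the Noisy Feature Operator

**Lemma 4.** *There is $c>0$ such that $\mathsf N(\Phi)\le n^{-c}$, $r\le n^{1-c}$ and $\sum_{j>r}\mu_j^2\le n^{-1-c}$.*

*Proof.* Let $E_\omega:\mathcal L_2(w)\to\mathcal L_2(u)$ have kernel $e^{\mathrm i\omega w^Tu}$. Then $E_\omega E_\omega^*$ has the Gaussian kernel $\exp(-\omega^2\|u-u'\|^2/2)$. Its eigenvalues under the Gaussian law of $u$ are [10, Section 4.3.1]
$$\pi_I=\prod_{i=1}^d(1-\rho_i)\rho_i^{I_i},\quad I\in\mathbb Z_{\ge0}^d,\qquad\text{where }\frac{\rho_i}{(1-\rho_i)^2}=\omega^2\lambda_i^\xi,\quad 0<\rho_i<1 .$$
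We first show that $\sup_{\omega>0}\mathsf N(E_\omega)\le n^{-c}$.

If $\omega^2\tau^2\ge4L$, then every $\rho_i\ge2L/d$. Hence $\pi_I\le n^{-2}$ and $\mathsf N(E_\omega)\le n^{-1/2}$.

Otherwise, Assumption 4 gives $\omega^{2/\gamma}=o(L)$ uniformly. Call $i$ a head coordinate if $\lambda_i\ge\sigma_\xi^2$, and a tail coordinate if not. Put $p=\lfloor1/\alpha\rfloor$, so that $p\alpha<1<(p+1)\alpha$. Tail coordinates have $\rho_i\le8L/d$. A multi-index of total tail degree above $p$ therefore has $\pi_I\le(8L/d)^{p+1}\le n^{-1-c}$. Such indices contribute at most $n^{-c/2}$ to $\mathsf N(E_\omega)$.

For the remaining indices, we bound $\sum_I\pi_I^q$ with $q=(1+1/\gamma)/2$. Note that $1/2<q<1$ and $q\gamma>1$. There are at most $(d+1)^p$ tail patterns, and their weights sum to at most one. They contribute a factor of at most $(d+1)^{p(1-q)}$.

A head coordinate contributes $(1-\rho_i)^q/(1-\rho_i^q)$. If $\rho_i\le1/2$, the logarithm of this factor is at most $C\rho_i^q$. If $\rho_i>1/2$, the factor is at most $1/(q(1-\rho_i))\le C\omega\sqrt{\lambda_i}$. The logarithm of the product over the head is thus at most
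$$C\sum_{i\ge1}\log\big(1+(\omega^2i^{-\gamma})^q\big)\le C\omega^{2/\gamma}=o(L).$$
By Hölder's inequality, the remaining indices contribute to $\mathsf N(E_\omega)$ at most
$$n^{\frac12-\frac1{2q}}\Big(\sum_I\pi_I^q\Big)^{\frac1{2q}}\le n^{o(1)}\Big(\frac{(d+1)^p}{n}\Big)^{\frac{1-q}{2q}}\le n^{-c}.$$

Now apply (4). The kernel $w^Tu$ has singular values $(\lambda_i^\xi)^{1/2}$, so its $\mathsf N$ norm is at most
$$n^{-1/2}\Big(\sum_{i\le n}i^{-\gamma/2}+\min(n,d)\,\sigma_\xi\Big)\le n^{-c},$$
because $\gamma>1$ and $\alpha\ne1$. The kernel $1-\cos(\omega w^Tu)$ has Hilbert–Schmidt norm at most $C\omega^2$, and $\mathsf N$ norm at most $n^{-1/2}+\mathsf N(E_\omega)$. Integrating the smaller bound against $\omega^{-2}d\omega$ proves $\mathsf N(\Phi)\le n^{-c}$.

Thus $\sum_{j\le n}\sqrt{\mu_j}\le n^{1/2-c}$. It follows that $r\le n^{1-c}$ and $\mu_n\le n^{-1-2c}$. Finally,
$$\sum_{j>r}\mu_j^2\le(2t)^{3/2}n^{1/2-c}+\mu_n\sum_j\mu_j\lesssim n^{-1-c},$$
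since $\sum_j\mu_j=\mathbb E\|u\|^2/2\le C$. Decreasing $c$ completes the proof. ∎

## E Concentration of the Feature Matrices

The arguments in this appendix are standard. Part (i) below uses Hadamard powers as in [20], and part (ii) is a spectral approximation in the sense of [2].

**Lemma 5.** *There are constants $C_0,c>0$ such that, with $\delta_0=L^{-C_0}$, the following hold with high probability.*

*(i) $\mathbf K\succeq\delta_0I$.*

*(ii) $\|\mathbf K^{-1/2}\mathbf K_s\mathbf K^{-1/2}-I\|\le n^{-c}$.*

*(iii) Every function of the form $F(u)=\langle\theta,\phi(u)\rangle$ or $F(u)=\theta^T\mathbf z_u$ satisfies*
$$\big|\|F\|_n^2-\|F\|_2^2\big|\le\tfrac12\big(\|F\|_2^2+t\|\theta\|^2\big).$$

*Proof.* (i) Let $u_i''$ consist of the coordinates of $u_i$ with index above $d/2$. Their variances lie in $[\sigma_\xi^2,2\sigma_\xi^2]$. Gaussian tail bounds and a union bound give, for all $i\ne i'$,
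$$\|u_i\|\le L,\qquad\|u_i''\|\ge\tau/2,\qquad|\langle u_i'',u_{i'}''\rangle|\le\tfrac12\|u_i''\|\|u_{i'}''\| .$$
Hence $|\cos\angle(u_i,u_{i'})|\le1-\tau^2/(8L^2)$. Let $j$ be the smallest even integer above $16L^3/\tau^2$. The matrix of $j$th powers of these cosines has unit diagonal and off-diagonal entries at most $n^{-2}$, so it dominates $I/2$. Every term of (3) is positive semidefinite. Therefore $\mathbf K\succeq\hat\sigma_j^2\tau^2I/8\succeq L^{-C_0}I$.

For the other two parts, recall that a nonnegative quadratic form $X$ in a centred Gaussian vector satisfies $\mathbb P(X>y\,\mathbb EX)\le Ce^{-cy}$.

(ii) Condition on a sample as in (i). The vectors $v_l=\mathbf K^{-1/2}(\sigma(w_l^Tu_i))_i$ have second moment $I$, and $\|v_l\|^2\le\delta_0^{-1}\sum_i(w_l^Tu_i)^2$. Apply Lemma 6 with $N=s$, $U=nL^4/\delta_0$ and $y=n^{-(\kappa-1)/3}$. The truncation term decays faster than every power of $n$.

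(iii) Let $\Gamma$ be the second moment operator of the feature vector, and let $v$ be the feature vector multiplied by $(\Gamma+tI)^{-1/2}$. In the finite-width case, condition on the first layer. We have $\|\phi(u)\|^2=\|u\|^2/2$ and $\|\mathbf z_u\|^2\le s^{-1}\sum_l(w_l^Tu)^2$. With high probability, both quadratic forms have mean at most $\sqrt L$. Apply Lemma 6 with $N=n$, $U=L^2/t=n/L^2$ and $y=1/2$. The truncation term is again negligible. ∎

**Lemma 6.** *Let $v,v_1,\dots,v_N$ be i.i.d. in a separable Hilbert space, with $\mathbb E\,v\otimes v\preceq I$. For $U\ge1$ and $0<y\le1$,*
$$\mathbb P\Big(\Big\|\frac1N\sum_iv_i\otimes v_i-\mathbb E\,v\otimes v\Big\|>y\Big)\le CUe^{-cNy^2/U}+\frac4y\,\mathbb E\big[\|v\|^2\mathbf 1_{\{\|v\|^2>U\}}\big].$$

*Proof.* Markov's inequality at level $y/2$ handles the terms with $\|v_i\|^2>U$. For the others we use the intrinsic Bernstein inequality [22, Theorem 7.7.1]. It states that independent centred Hermitian matrices with $X_i\preceq UI$ and $\sum_i\mathbb EX_i^2\preceq V$ satisfy
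$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge z\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Uz/3}\Big)$$
for $z\ge\|V\|^{1/2}+U/3$.

Apply this to both signs of the centred truncated summands, with $z=Ny/2$ and $V=NU(\Gamma_U+e\otimes e)$. Here $\Gamma_U$ is the truncated second moment and $e$ is any unit vector. Then $NU\le\|V\|\le2NU$ and $\operatorname{Tr}V/\|V\|\le U+1$. If the condition on $z$ fails, the claimed bound is trivial for large $C$. The estimate does not involve the dimension, so it extends to Hilbert spaces by finite-rank projections. ∎
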